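# Diagonal transformations of strongly dependent Gaussians: precision matrices and random spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be multivariate normal with unit variances, and let $Y_i=f(X_i)$, where $f$ is odd, $\mathbb E f'^2=1$ and $\mathbb E f''^2<\infty$. The precision matrices of $X$ and $Y$ are known to have similar structure when the variables are nearly independent. We prove bounds that hold at every strength of dependence. If the precision matrix of $X$ is diagonally dominant, the two precision matrices differ in operator norm by at most $54\,\mathbb E f''^2$, whatever the dimension, degrees and condition number. This is sharp up to the constant. For walk-summable models of bounded degree a similar bound holds entrywise, so the partial correlations of $X$ and $Y$ agree in the limit of vanishing conditional variances. The entrywise bound fails arbitrarily close to the walk-summable class. For attractive models we also identify the difference near highly correlated vertices. Apart from terms involving the row sums of the precision matrix, it is asymptotically a multiple of the covariance of vertex degrees in a random spanning tree.

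## 1. Introduction

The conditional independence graph of a multivariate normal vector can be read from the zeros of its precision matrix. Other distributions come with no such guarantee, yet algorithms designed for Gaussian data often find the right graph anyway.

Morrison, Baptista and Basor [12] explained this for diagonal transformations $Y_i=f(X_i)$ of a normal vector, which include nonparanormal distributions [8]. They take $f$ odd and smooth, and a precision matrix $\Gamma_\rho=I+B$ with $\|B\|$ of order $\epsilon$ in dimension $O(1/\epsilon)$. The transformed precision $\Gamma_\pi$ is then a combination of $I$ and $B$ up to $O(\epsilon^2)$. Morrison and Basor [13] extended the covariance formulas. Shah, Lladser and Morrison [14] extended the precision estimate to unequal functions of any parity, in fixed dimension with $\|B\|<1/2$. These precision estimates are expansions around independence. They give no information when each variable is well predicted by its neighbors, as in a finely sampled time series or spatial field. There the standardized precision matrix has large entries and is badly conditioned.

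We show that the structure survives in that regime too. Suppose that $X$ has unit variances, that $f$ is odd and scaled so that $\mathbb E f'^2=1$, and that $\nu=\mathbb E f''^2$ is finite. Oddness can be dropped when $X$ is attractive, that is, when its partial correlations are nonnegative.

1. If $\Gamma_\rho$ is diagonally dominant, then
$$\|\Gamma_\pi-\Gamma_\rho\|\le 54\,\nu .$$
The two matrices can be arbitrarily large, but their difference cannot. The best constant is at least $1/2$ for every $f$. A version with an explicit extra factor holds for every nondegenerate $X$ (Theorem 3.3).

2. If $X$ is walk-summable with maximum degree $\Delta$, each partial correlation changes by at most $2\nu(1+2\Delta)^2v$. Here $v$ is the largest conditional variance of one variable given the others, so the bound improves as the dependence grows (Corollary 3.5).

3. If $X$ is attractive, and $i$, $j$ and their boundedly many neighbors are highly correlated, then
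$$(\Gamma_\pi-\Gamma_\rho)_{ij}\approx\frac\nu2\operatorname{Cov}(D_i,D_j),$$
apart from terms that vanish with the row sums of $\Gamma_\rho$. Here $D_i$ is the degree of $i$ in a random spanning tree (Theorem 4.2). On the critical square lattice, the limiting pattern of false edges is the same for all such $f$, up to the factor $\nu$.

The graph in these statements is that of $X$. When $f$ is injective, it is also the conditional independence graph of $Y$. Near independence, the estimates of [12, 14] remain the sharper ones for false edges.

Several earlier ideas enter the proofs. The matrix inequality contained in Lemma 3.1 is of Cramér–Rao type, and its quadratic case is due to Styan [15]. Dellacherie, Martínez and San Martín [4] studied convex entrywise functions of potential matrices, and the attractive, diagonally dominant case of our covariance bound (Theorem 2.2) is close to their results. Walk-summable models were introduced in [9]. Kelner, Koehler, Meka and Moitra [6] used electrical arguments to learn them from Gaussian data without condition number bounds. That squared gradients of a Gaussian free field are governed by transfer currents is also known [3]. Rank-based estimators [7] offer a different route to the graph, but require $f$ to be monotone.

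Section 2 sets up the problem and compares the covariance matrices. Section 3 bounds the difference of the precision matrices, and Section 4 identifies it. Section 5 treats chains, stars and grids and shows why the hypotheses are needed. Section 6 concludes, and Appendix A gives a consequence for graph learning from samples.

## 2. Moments after transformation

Let $X\sim\mathcal N(0,\Sigma_\rho)$ in $\mathbb R^d$, $d\ge2$, where $\Sigma_\rho=(\sigma_{ij})$ is positive definite and $\sigma_{ii}=1$. (In [12] the diagonal of the precision is normalized instead; see Remark 3.6.) Write $\Gamma_\rho=\Sigma_\rho^{-1}=(\gamma_{ij})$, and let $G$ be the graph joining $i\ne j$ when $\gamma_{ij}\ne0$. Put
$$m_i=\gamma_{ii}-\sum_{j\ne i}|\gamma_{ij}|,\qquad m_i^-=\max(-m_i,0),\qquad Z=1+2\max_l\sum_i|\sigma_{li}|\,m_i^- .$$
We use three classes of models.

- $X$ is *diagonally dominant* if all $m_i\ge0$. Equivalently, $Z=1$.
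- $X$ is *attractive* if $\gamma_{ij}\le0$ for $i\ne j$. Then $\Gamma_\rho$ is an M-matrix, so all $\sigma_{ij}\ge0$.
- $X$ is *walk-summable* if some positive vector $y$ satisfies $\sum_{j\ne i}|\gamma_{ij}|y_j\le\gamma_{ii}y_i$ for all $i$.

If $\Gamma_\rho$ is rescaled to $I+B$ with $B_{ii}=0$, the last condition says that $|B|=(|B_{ij}|)$ has spectral radius at most one. We thus include the boundary of the class in [9]. Diagonally dominant models, attractive models and models on trees are all walk-summable.

Expectations of functions of one variable are taken under $\mathcal N(0,1)$, and derivatives are weak derivatives. Unless stated otherwise, we assume

> **(A)** $X$ has unit variances, $\mathbb E f'^2=1$, and either $f$ is odd or $X$ is attractive.

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_1$ for the largest absolute column sum of a matrix.

### 2.1. Transformation of matrix elements

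Expand $f=\sum_k a_kH_k$ in orthonormal Hermite polynomials. By Mehler's formula, the covariance of $Y=f(X)$ is
$$(\Sigma_\pi)_{ij}=\psi(\sigma_{ij}),\qquad \psi(t)=\sum_{k\ge1}a_k^2t^k .$$
We have $\psi'(1)=\mathbb E f'^2=1$, and we set
$$\kappa=\psi(1)=\operatorname{Var}f,\qquad \lambda=\psi'(0)=(\mathbb E f')^2,\qquad \nu=\psi''(1)=\sum_k k(k-1)a_k^2=\mathbb E f''^2 .$$
From now on $k$ ranges over the indices $k\ge1$ with $a_k\ne0$. By (A), $\sigma_{ij}^{k-1}=|\sigma_{ij}|^{k-1}$. Hence
$$0\le1-\sigma_{ij}^{k-1}\le\min\{1,\,(k-1)(1-|\sigma_{ij}|)\}. \tag{2.1}$$

Choose unit vectors $u_i\in\mathbb R^d$ with $\langle u_i,u_j\rangle=\sigma_{ij}$, and let $w_i=\sum_j\gamma_{ij}u_j$ be the dual basis. Define the tensors
$$\xi_i^k=\frac{d}{dt}\Big|_{t=0}(u_i+tw_i)^{\otimes k},\qquad T_i^k=\sum_j\gamma_{ij}u_j^{\otimes k}-\xi_i^k .$$
Then $T_i^1=0$. Differentiating $\langle u_i+tw_i,u_j+t'w_j\rangle^k$ gives
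$$\langle\xi_i^k,u_j^{\otimes k}\rangle=k\,1_{i=j},\qquad \langle\xi_i^k,\xi_j^k\rangle=k\gamma_{ij}\sigma_{ij}^{k-1}+k(k-1)1_{i=j}. \tag{2.2}$$

### 2.2. A Taylor formula along the graph

We attach to each vertex $i$ a set $\mathcal L_i$ of weighted segments, called *links*.

- For each neighbor $j$, an *edge link* runs from $u_i$ to $s_{ij}u_j$, where $s_{ij}=-\operatorname{sgn}\gamma_{ij}$. Its weight is $|\gamma_{ij}|$.
- One *ground link* runs from $u_i$ to $0$. Its weight is $m_i$.

Write a link $e\in\mathcal L_i$ as $x_e(t)=u_i+t\delta_e$, $0\le t\le1$, and call its weight $c_e$. By (A), $s_{ij}^k=s_{ij}$, so
$$w_i=-\sum_{e\in\mathcal L_i}c_e\delta_e,\qquad \sum_j\gamma_{ij}u_j^{\otimes k}=-\sum_{e\in\mathcal L_i}c_e\big(x_e(1)^{\otimes k}-x_e(0)^{\otimes k}\big).$$
Thus $T_i^k$ is a second-order Taylor remainder:
$$T_i^k=-\sum_{e\in\mathcal L_i}c_e\int_0^1(1-t)\,\partial_t^2\,x_e(t)^{\otimes k}\,dt. \tag{2.3}$$
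The identity $\langle w_i,u_i\rangle=1$ becomes
$$\sum_{j\sim i}|\gamma_{ij}|(1-s_{ij}\sigma_{ij})=1-m_i. \tag{2.4}$$

Let $\mu_i$ be the measure on pairs $(x,\delta)$ that gives weight $|c_e|(1-t)\,dt$ to $(x_e(t),\delta_e)$ for each $e\in\mathcal L_i$, and let $\mu=\sum_i\mu_i$. The next lemma removes the dimension from all later estimates. In electrical terms, its last part bounds the current that crosses a level set of a potential.

**Lemma 2.1.**

(a) For every $i$, $\sum_{e\in\mathcal L_i}|c_e|\|\delta_e\|^2\le2Z$.

(b) For every $z\in\mathbb R^d$, $\int\langle z,\delta\rangle^2d\mu\le Z\|z\|^2$.

(c) If $z=\sum_lb_lu_l$ with $\sum_l|b_l|\le1$, and $\varphi\ge0$ is continuous on $[0,1]$, then
$$\int\varphi(|\langle z,x\rangle|)\,\langle z,\delta\rangle^2\,d\mu\le Z\int_0^{\|z\|}\varphi(s)\,ds .$$

*Proof.* An edge link has $\|\delta_e\|^2=2(1-s_{ij}\sigma_{ij})$. By (2.4), the sum in (a) equals $2(1-m_i)+|m_i|\le2+3m_i^-\le2Z$.

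For (c), let $\Phi$ be the odd function with $\Phi'(s)=\varphi(|s|)$, and put $g_i=\langle z,u_i\rangle$. The two links of an edge trace the same segment, up to sign, in opposite directions. Their factors $1-t$ therefore add to one. On ground links we use $1-t\le1$. The integral is then at most
$$\sum_{\{i,j\}\in G}|\gamma_{ij}|(g_i-s_{ij}g_j)\big(\Phi(g_i)-s_{ij}\Phi(g_j)\big)+\sum_i|m_i|g_i\Phi(g_i)=\Phi(g)^T\Gamma_\rho g+2\sum_im_i^-g_i\Phi(g_i).$$
Now $\Gamma_\rho g=b$, $|\Phi(g_i)|\le\Phi(\|z\|)$ and $2\sum_im_i^-|g_i|\le Z-1$. This proves (c).

For (b), the same computation with $\Phi(s)=s$ gives the bound $\|z\|^2+2\sum_im_i^-\langle z,u_i\rangle^2$. The matrix $\sum_im_i^-u_iu_i^T$ has the same eigenvalues as $\Sigma_\rho\operatorname{diag}(m^-)$, whose absolute row sums are at most $(Z-1)/2$. ∎

The first consequence is a relative bound on the covariance. It does not need $\nu<\infty$.

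**Theorem 2.2.** Under (A), $\|\Gamma_\rho\Sigma_\pi-I\|_1\le Z(1-\lambda)$. In particular, if $X$ is diagonally dominant, then
$$\lambda\Sigma_\rho\preceq\Sigma_\pi\preceq(2-\lambda)\Sigma_\rho .$$

*Proof.* By (2.2), $(\Gamma_\rho\Sigma_\pi-I)_{ij}=\sum_{k\ge2}a_k^2\langle T_i^k,u_j^{\otimes k}\rangle$. By (2.3) and Lemma 2.1(c),
$$\sum_i|\langle T_i^k,u_j^{\otimes k}\rangle|\le k(k-1)\int|\langle u_j,x\rangle|^{k-2}\langle u_j,\delta\rangle^2d\mu\le Zk .$$
Since $\sum_{k\ge2}ka_k^2=1-\lambda$, the first claim follows. It bounds the eigenvalues of $\Gamma_\rho\Sigma_\pi$, which gives the upper inequality. The lower one holds because entrywise powers of $\Sigma_\rho$ are positive semidefinite. ∎

## 3. Properties of the inverse covariance

Far from independence we cannot expand $\Gamma_\pi=\Sigma_\pi^{-1}$ around the identity. We compare it instead with a matrix that vanishes exactly at the non-edges of $G$.

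Assume $\nu<\infty$. In the orthogonal direct sum of the tensor powers of $\mathbb R^d$, put
$$F_i=\bigoplus_ka_ku_i^{\otimes k},\qquad \xi_i=\bigoplus_ka_k\xi_i^k,\qquad T_i=\bigoplus_ka_kT_i^k=\sum_j\gamma_{ij}F_j-\xi_i .$$
The Gram matrix of the $F_i$ is $\Sigma_\pi$. Let $\Pi$ be the orthogonal projection onto their span. Let $W$ be the Gram matrix of the $T_i$, and $E$ that of the $(I-\Pi)T_i$. Then $0\preceq E\preceq W$.

**Lemma 3.1.** Let $U_{ij}=\gamma_{ij}\psi'(\sigma_{ij})+\nu1_{i=j}$. Then
$$\Gamma_\pi=U-E,\qquad W=\Gamma_\rho\Sigma_\pi\Gamma_\rho-2\Gamma_\rho+U,\qquad \|U-\Gamma_\rho\|_1\le2\nu Z .$$

*Proof.* By (2.2), the $\xi_i$ have Gram matrix $U$ and $\langle\xi_i,F_j\rangle=1_{i=j}$. This gives the formula for $W$. It also shows that the $F_i$ are linearly independent and that the $\Pi\xi_i$ are the dual basis in their span. So the $\Pi\xi_i$ have Gram matrix $\Gamma_\pi$. Since $(I-\Pi)\xi_i=-(I-\Pi)T_i$, Pythagoras' theorem gives $U=\Gamma_\pi+E$.

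Finally, $U_{ii}-\gamma_{ii}=\nu$, and by (2.1),
$$|U_{ij}-\gamma_{ij}|\le\nu|\gamma_{ij}|(1-|\sigma_{ij}|)\qquad(i\ne j). \tag{3.1}$$
By (2.4), the $i$th absolute column sum is at most $\nu(2-m_i)\le2\nu Z$. ∎

### 3.1. Norm estimates

**Lemma 3.2.** $\|W\|_1\le52\,\nu Z^2$.

*Proof.* It suffices to show that $\sum_j|\langle T_i^k,T_j^k\rangle|\le52\,k(k-1)Z^2$ for $k\ge2$. Take two links $x(t)$ and $x'(t')$ with displacements $\delta$ and $\delta'$, and put
$$g=\langle x,x'\rangle,\qquad p=\langle\delta,x'\rangle,\qquad q=\langle x,\delta'\rangle,\qquad h=\langle\delta,\delta'\rangle .$$
Then, omitting terms with zero coefficient,
$$\frac{\partial_t^2\partial_{t'}^2\,g^k}{k(k-1)}=2g^{k-2}h^2+4(k-2)g^{k-3}hpq+(k-2)(k-3)g^{k-4}p^2q^2 . \tag{3.2}$$
Let $n=\max(k-4,0)$. Apply $2|ab|\le a^2+b^2$ to the middle term and use $|g|\le1$. With (2.3), this gives
$$\sum_j|\langle T_i^k,T_j^k\rangle|\le k(k-1)\iint\Big(4h^2+3(n+2)^2|g|^np^2q^2\Big)\,d\mu(x',\delta')\,d\mu_i(x,\delta). \tag{3.3}$$
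By Lemma 2.1(b) and (a), $\iint h^2\le Z\int\|\delta\|^2d\mu_i\le Z^2$.

For the second term, one of the vectors $\pm x'$ is within distance $\sqrt{2(1-|g|)}$ of $x$. Hence
$$p^2\le2\langle\delta,x\rangle^2+4\|\delta\|^2(1-|g|).$$
Lemma 2.1(c), with $z=x$, now gives
$$\int|g|^np^2q^2\,d\mu(x',\delta')\le Z\left(\frac{2\langle\delta,x\rangle^2\|x\|^{n+1}}{n+1}+\frac{4\|\delta\|^2}{(n+1)(n+2)}\right). \tag{3.4}$$
We claim that along every link
$$\int_0^1\langle\delta,x\rangle^2\|x\|^{n+1}dt\le\frac{\|\delta\|^2}{n+3}.$$
On a ground link, $\|\delta\|=1$ and the integral is $1/(n+4)$. On an edge link, $\langle\delta,x\rangle=(t-\frac12)\|\delta\|^2$, which is at most $\frac12\|\delta\|^2$ in absolute value. Also, $(n+3)\langle\delta,x\rangle\|x\|^{n+1}$ is the derivative of $\|x\|^{n+3}$, whose total variation is at most $2$. The claim follows.

Integrate (3.4) against $\mu_i$, using the claim, $\int_0^1(1-t)dt=\frac12$ and Lemma 2.1(a). We obtain
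$$\iint|g|^np^2q^2\le\frac{8Z^2}{(n+1)(n+2)} .$$
The double integral in (3.3) is thus at most $4Z^2+24\frac{n+2}{n+1}Z^2\le52Z^2$. ∎

**Theorem 3.3.** Assume (A) and $\nu<\infty$. Then
$$\|\Gamma_\pi-\Gamma_\rho\|\le54\,\nu Z^2 .$$
If $X$ is diagonally dominant, then $\|\Gamma_\pi-\Gamma_\rho\|\le54\nu$, and if in addition $\lambda>0$, then $\|\Gamma_\pi-\Gamma_\rho\|_1\le54\nu/\lambda$.

Conversely, for every $f$ with $\mathbb E f'^2=1$, the supremum of $\|\Gamma_\pi-\Gamma_\rho\|$ over attractive, diagonally dominant models is at least $\nu/2$. This includes the case $\nu=\infty$.

*Proof.* By the two lemmas,
$$\|\Gamma_\pi-\Gamma_\rho\|\le\|U-\Gamma_\rho\|+\|W\|\le54\nu Z^2,$$
since the operator norm of a symmetric matrix is at most its $\|\cdot\|_1$ norm. Next,
$$(\Gamma_\rho\Sigma_\pi)(\Gamma_\rho-\Gamma_\pi)=\Gamma_\rho\Sigma_\pi\Gamma_\rho-\Gamma_\rho=W-(U-\Gamma_\rho).$$
When $Z=1$, the right side has $\|\cdot\|_1$ norm at most $54\nu$, and Theorem 2.2 gives $\|(\Gamma_\rho\Sigma_\pi)^{-1}\|_1\le1/\lambda$.

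For the converse, take $d=2$ and $\sigma_{12}=1-t$ with $t\downarrow0$. On the vector $(1,-1)$, the matrix $\Gamma_\pi-\Gamma_\rho$ has eigenvalue
$$\frac1{\psi(1)-\psi(1-t)}-\frac1t=\frac{\int_0^t(t-s)\psi''(1-s)\,ds}{t\,(\psi(1)-\psi(1-t))}\longrightarrow\frac\nu2 .\qquad∎$$

The $\|\cdot\|_1$ estimate bounds the total weight of all false edges at a vertex, however large the true entries are.

### 3.2. Individual entries

Single entries are controlled by a local quantity,
$$\theta_i=\sum_{j\ne i}|\gamma_{ij}|(1-\sigma_{ij}^2).$$

**Theorem 3.4.** Assume (A) and $\nu<\infty$. For all $i$ and $j$,
$$|(\Gamma_\pi-\Gamma_\rho)_{ij}|\le\nu(1+2\theta_i)(1+2\theta_j).$$
If $X$ is walk-summable, then $\theta_i\le\deg(i)$. If $X$ is diagonally dominant, then $\theta_i\le2$.

*Proof.* Fix $i$ and write $u_j=\sigma_{ij}u_i+z_j$. Then $z_j\perp u_i$, $\|z_j\|^2=1-\sigma_{ij}^2$ and $w_i=u_i+\sum_j\gamma_{ij}z_j$. Split $T_i^k$ into three orthogonal parts, according to whether none, one, or at least two of the tensor factors lie in $u_i^\perp$.

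The first part is
$$\Big(\sum_j\gamma_{ij}\sigma_{ij}(\sigma_{ij}^{k-1}-1)-(k-1)\Big)u_i^{\otimes k}.$$
By (2.1), its norm is at most $(k-1)(1+\theta_i)$.

The second part consists of $k$ orthogonal copies of $\sum_j\gamma_{ij}(\sigma_{ij}^{k-1}-1)z_j$. By (2.1), $1-\sigma_{ij}^{k-1}\le\sqrt{k-1}\,\|z_j\|$. So its squared norm is at most $k(k-1)\theta_i^2$.

The tensor $\xi_i^k$ has no third part. The squared norm of the third part of $u_j^{\otimes k}$ is the probability that a $\mathrm{Binomial}(k,\|z_j\|^2)$ variable is at least two, which is at most $\binom k2\|z_j\|^4$. So the third part of $T_i^k$ has squared norm at most $\binom k2\theta_i^2$. Altogether,
$$\|T_i^k\|^2\le k(k-1)A_i,\qquad A_i=1+2\theta_i+\tfrac52\theta_i^2 . \tag{3.5}$$

Hence $|E_{ij}|\le\nu\sqrt{A_iA_j}$. This settles the diagonal entries, which equal $\nu-E_{ii}$. For $i\ne j$, (3.1) and the Cauchy–Schwarz inequality give
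$$|(\Gamma_\pi-\Gamma_\rho)_{ij}|\le\nu\sqrt{A_iA_j}+\nu\sqrt{\theta_i\theta_j}\le\nu\sqrt{(A_i+\theta_i)(A_j+\theta_j)},$$
and $A_i+\theta_i\le(1+2\theta_i)^2$.

By (2.4), $\theta_i\le2(1-m_i)$, which handles the diagonally dominant case. Now let $X$ be walk-summable with vector $y$. With $\mathbf e_i$ the coordinate vectors, put
$$b_{ij}=\sqrt{|\gamma_{ij}|y_iy_j}\,\big(\mathbf e_i/y_i-s_{ij}\mathbf e_j/y_j\big).$$
Then
$$\Gamma_\rho=\sum_{\{i,j\}\in G}b_{ij}b_{ij}^T+(\text{a nonnegative diagonal matrix}). \tag{3.6}$$
In particular $b_{ij}b_{ij}^T\preceq\Gamma_\rho$, and therefore
$$|\gamma_{ij}|(1-\sigma_{ij}^2)\le2|\gamma_{ij}|(1-|\sigma_{ij}|)\le b_{ij}^T\Sigma_\rho b_{ij}\le1. \tag{3.7}$$
Summing over the neighbors of $i$ gives $\theta_i\le\deg(i)$. ∎

Let $r_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$ be the partial correlations of $X$, and $r^\pi_{ij}$ those of $Y$. Let $v=\max_i1/\gamma_{ii}$.

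**Corollary 3.5.** Assume (A) and $\nu<\infty$. If $X$ is walk-summable with maximum degree $\Delta$, then
$$\max_{i\ne j}|r^\pi_{ij}-r_{ij}|\le2\nu(1+2\Delta)^2v .$$
If $X$ is diagonally dominant, the bound $50\nu v$ holds for all degrees.

*Proof.* Put $K_{ij}=(\Gamma_\pi)_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$ and $\eta=\nu v\max_i(1+2\theta_i)^2$. Theorem 3.4 gives $|K_{ij}+r_{ij}|\le\eta$ and $|\sqrt{K_{ii}K_{jj}}-1|\le\eta$. Since $K_{ij}=-r^\pi_{ij}\sqrt{K_{ii}K_{jj}}$ and $|r_{ij}^\pi|\le1$, we get $|r^\pi_{ij}-r_{ij}|\le2\eta$. ∎

Thresholding the partial correlations of $Y$ therefore returns $G$ exactly once this bound is below half the smallest $|r_{ij}|$ on an edge.

**Remark 3.6 (unequal functions and variances).** Let $Y_i=f_i(X_i)$, where each $f_i$ is odd, $\mathbb E f_i'^2=1$ and $\mathbb E f_i''^2\le\nu$. Put $\eta_i=\sum_j|\gamma_{ij}|\,\|f_i'-f_j'\|$. Define $F_i$ and $\xi_i$ with the coefficients of $f_i$, and let $U$ be the Gram matrix of the $\xi_i$. Then $\Gamma_\pi=U-E$ as before.

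The bound on $\|T_i\|$ increases by at most $\sum_j|\gamma_{ij}|\|f_i-f_j\|\le\eta_i$. The bound (3.1) increases by at most $\frac12|\gamma_{ij}|\|f_i'-f_j'\|^2\le\eta_i$. Hence
$$|(\Gamma_\pi-\Gamma_\rho)_{ij}|\le\big(\sqrt\nu(1+2\theta_i)+\eta_i\big)\big(\sqrt\nu(1+2\theta_j)+\eta_j\big)+\eta_i .$$
One function $f$ applied to variables with standard deviations $t_i$, as in [12], corresponds after rescaling to $f_i(x)\propto f(t_ix)$.

## 4. The inverse covariance under strong dependence

We now compute the bounded difference. In this section $X$ is attractive and $G$ is connected. Then all $\sigma_{ij}$ are positive and $m_i$ is the $i$th row sum of $\Gamma_\rho$.

Choose any positive vector $y$ with $\Gamma_\rho y\ge0$. One can always take $y=\Sigma_\rho\mathbf 1$, and in the diagonally dominant case $y=\mathbf 1$. Give each edge $\{l,l'\}$ of $G$ the conductance $|\gamma_{ll'}|y_ly_{l'}$. Add a root vertex, joined to each $l$ with conductance $y_l(\Gamma_\rho y)_l$. Let $\mathcal T$ be a random spanning tree of this network, with probability proportional to the product of its conductances. Let $D_i$ be the number of edges of $G$ at $i$ that belong to $\mathcal T$.

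The Laplacian of the network, with the root deleted, is $\operatorname{diag}(y)\Gamma_\rho\operatorname{diag}(y)$. Its inverse is the Gram matrix of the vectors $u_l/y_l$. For an edge $e=\{l,l'\}$, put
$$\beta_e=\sqrt{|\gamma_{ll'}|y_ly_{l'}}\,\big(u_{l'}/y_{l'}-u_l/y_l\big).$$
The transfer current theorem of Burton and Pemantle [1] states that a set of edges lies in $\mathcal T$ with probability equal to the Gram determinant of its vectors $\beta_e$. Consequently
$$\mathbb E D_i=\sum_{e\ni i}\|\beta_e\|^2,\qquad \operatorname{Cov}(D_i,D_j)=\sum_{e\ni i,j}\|\beta_e\|^2-\sum_{e\ni i}\sum_{e'\ni j}\langle\beta_e,\beta_{e'}\rangle^2 . \tag{4.1}$$

**Lemma 4.1.** Let $\sigma_{ll'}\ge1/2$ and $\delta=u_{l'}-u_l$.

(a) We have $|y_{l'}/y_l-1|\le\|\delta\|^2$, and $|\langle\delta,u_j\rangle|\le\sigma_{lj}\|\delta\|^2$ for all $j$.

(b) There is a vector $z$ with $\|z\|\le2\|\delta\|^3$ such that $\langle\delta,u_j\rangle^2=\langle z,u_j\rangle\langle u_l,u_j\rangle$ for all $j$.

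*Proof.* Conditioning on one variable leaves an attractive model, so conditional covariances are nonnegative. Conditioning on $X_l$, and separately on $X_{l'}$, gives
$$\sigma_{ll'}\le\sigma_{l'j}/\sigma_{lj}\le1/\sigma_{ll'} .$$
The same bounds hold for $y_{l'}/y_l$, because $y$ is a nonnegative combination of the columns of $\Sigma_\rho$. Since $1/\sigma_{ll'}-1\le2(1-\sigma_{ll'})=\|\delta\|^2$, part (a) follows.

If $\langle z,u_j\rangle=g_j$ for all $j$, then $\|z\|^2=g^T\Gamma_\rho g$. Write $g_j=\sigma_{lj}\varphi_j$. Expanding and using $\Gamma_\rho\Sigma_\rho=I$ gives
$$\|z\|^2=\sum_{\{j,j'\}\in G}|\gamma_{jj'}|\sigma_{lj}\sigma_{lj'}(\varphi_j-\varphi_{j'})^2+\varphi_l^2 .$$
The vector $\delta$ corresponds to $\varphi_j=\langle\delta,u_j\rangle/\sigma_{lj}$, and $|\varphi_j|\le\|\delta\|^2$ by (a). Let $z$ correspond to the squares $\varphi_j^2$. Squaring multiplies each term of the sum by at most $4\|\delta\|^4$, which proves (b). ∎

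Part (b) will show that squared increments are almost orthogonal to all linear combinations of the $F_j$.

We need one more constant. Put $N_i=\bigoplus_k(k-1)a_ku_i^{\otimes k}$. Its component orthogonal to $F_i$ is $N_i^\circ=\bigoplus_k(k-1/\kappa)a_ku_i^{\otimes k}$, and
$$\chi:=\|N_i^\circ\|^2=\nu+1-1/\kappa .$$
This is positive unless $f-\mathbb Ef$ is a multiple of a single Hermite polynomial. Let $\chi_{ij}=\langle(I-\Pi)N_i,(I-\Pi)N_j\rangle$, so that $|\chi_{ij}|\le\chi$.

**Theorem 4.2.** Let $\mathbb E f'^2=1$ and $\nu<\infty$. There is a function $\omega$, depending only on $f$ and with $\omega(\epsilon)\to0$ as $\epsilon\to0$, for which the following holds.

Let $X$ be attractive, with unit variances and connected graph. Let $i$ and $j$, possibly equal, have degree at most $\Delta$. Suppose that $\sigma_{ij}$ and the correlations along all edges at $i$ or $j$ are at least $1-\epsilon$, where $\epsilon\le1/2$. Then
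$$\Big|(\Gamma_\pi-\Gamma_\rho)_{ij}-\Big(\frac\nu2\operatorname{Cov}(D_i,D_j)+\nu m_i1_{i=j}-m_im_j\chi_{ij}\Big)\Big|\le\Delta^2\omega(\epsilon).$$
Moreover, $m_i=1-\frac12\mathbb E D_i+O(\Delta\sqrt\epsilon)$, with an absolute implied constant.

*Proof.* Below, $e$ runs over the edge links at $i$ and $e'$ over those at $j$. The symbol $\approx$ means equality up to $\Delta^2$ times a function of $(f,\epsilon)$ that tends to zero with $\epsilon$. By (3.7) and (2.4),
$$c_e\|\delta_e\|^2\le1,\qquad \|\delta_e\|^2\le2\epsilon,\qquad m_i=1-\tfrac12\sum_ec_e\|\delta_e\|^2,\qquad |m_i|\le\Delta. \tag{4.2}$$
Separating the ground link in (2.3) gives $T_i=-m_iN_i-S_i$, where
$$S_i=\bigoplus_ka_kS_i^k,\qquad S_i^k=\sum_ec_e\int_0^1(1-t)\,\partial_t^2x_e(t)^{\otimes k}dt .$$
By (3.5), $\|S_i^k\|^2\le C\Delta^2k(k-1)$ with $C$ absolute. Since $\nu<\infty$, dominated convergence lets us estimate each $k$ separately, with constants depending on $k$.

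*Step 1: the projection of $S_i$.* Let $\Pi_k$ project onto the span of all the $u_l^{\otimes k}$. The span of the $F_l$ lies in the direct sum of these spaces, so $\|\Pi S_i\|^2\le\sum_ka_k^2\|\Pi_kS_i^k\|^2$.

Let $z$ be the vector given by Lemma 4.1(b) for the link $e$. The tensors
$$\partial_t^2x_e^{\otimes k}\qquad\text{and}\qquad k(k-1)\,z\otimes u_i\otimes x_e^{\otimes(k-2)}$$
have the same inner product with every $u_l^{\otimes k}$, and hence the same projection. Thus
$$\|\Pi_kS_i^k\|\le k(k-1)\sum_ec_e\|\delta_e\|^3=O_k(\Delta\sqrt\epsilon).$$
It follows that $\|\Pi S_i\|^2\approx0$, and likewise for $j$.

*Step 2: inner products.* Lemma 4.1(a) gives $\langle S_i^k,u_j^{\otimes k}\rangle=O_k(\Delta\epsilon)$. So $m_j\langle S_i,N_j\rangle\approx0$, and likewise with $i$ and $j$ exchanged.

In (3.2) we now have $|p|\le\|\delta\|^2$ and $|q|\le\|\delta'\|^2$, again by Lemma 4.1(a). The endpoints of $e$ and $e'$ are unit vectors within distance $3\sqrt{2\epsilon}$ of one another, so $1-g\le9\epsilon$. The right side of (3.2) is therefore $2h^2+O_k(\epsilon\|\delta\|^2\|\delta'\|^2)$. Integrating, summing over $k$ and using Step 1, we obtain
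$$E_{ij}\approx m_im_j\chi_{ij}+\langle S_i,S_j\rangle\approx m_im_j\chi_{ij}+\frac\nu2\sum_{e,e'}c_ec_{e'}\langle\delta_e,\delta_{e'}\rangle^2 . \tag{4.3}$$

*Step 3: the sparse part.* On an edge, $U_{ij}-\gamma_{ij}=|\gamma_{ij}|(1-\psi'(\sigma_{ij}))$, and $(1-\psi'(s))/(1-s)\to\nu$ as $s\uparrow1$. On the diagonal, $U_{ii}-\gamma_{ii}=\nu$. By (4.2), in all cases
$$U_{ij}-\gamma_{ij}\approx\nu m_i1_{i=j}+\frac\nu2\sum_{e\ni i,j}c_e\|\delta_e\|^2 . \tag{4.4}$$

*Step 4: the tree.* Orient $\beta_e$ like $\delta_e$. Lemma 4.1(a) gives
$$\|\beta_e-\sqrt{c_e}\,\delta_e\|\le2\sqrt{c_e}\,\|\delta_e\|^2=O(\sqrt\epsilon).$$
We may thus replace $\sqrt{c_e}\,\delta_e$ by $\beta_e$ in (4.3) and (4.4). Subtracting these two formulas and applying Lemma 3.1 and (4.1) proves the first claim. The same replacement in (4.2) proves the second. ∎

On a fixed graph, every term has an explicit limit.

**Corollary 4.3.** Let $\mathbb E f'^2=1$ and $\nu<\infty$. Let $L$ be the Laplacian of a connected graph with positive edge weights, and let $X$ be the standardization of $\mathcal N(0,(L+tI)^{-1})$. Let $D$ be the degree vector of the weighted random spanning tree of this graph, and put $\bar m=\mathbf 1-\frac12\mathbb E D$. Then
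$$\lim_{t\downarrow0}\,(\Gamma_\pi-\Gamma_\rho)=\frac\nu2\operatorname{Cov}(D)+\nu\operatorname{diag}(\bar m)-\chi\,\bar m\bar m^T .$$

*Proof.* Since $(L+tI)^{-1}=\mathbf 1\mathbf 1^T/(dt)+O(1)$, all correlations tend to one. Take for $y$ the reciprocal standard deviations, so that $\operatorname{diag}(y)\Gamma_\rho\operatorname{diag}(y)=L+tI$. With probability tending to one, $\mathcal T$ has a single root edge. Given this event, the rest of $\mathcal T$ is the weighted random spanning tree of the graph. By Theorem 4.2, it remains to show that $\chi_{ij}\to\chi$.

We have $\langle N_i^\circ,N_j^\circ\rangle\to\chi$, so it suffices to prove $\|\Pi N_i^\circ\|\to0$. Now $\|\Pi N_i^\circ\|^2=q^T\Gamma_\pi q$, where
$$q_l=\langle N_i^\circ,F_l\rangle=\sum_k(k-1/\kappa)a_k^2\sigma_{il}^k .$$
This is a Lipschitz function of $\sigma_{il}$ that vanishes at $1$. Hence $q\to0$, and by Lemma 4.1(a), $|q_l-q_{l'}|=O(\|\delta_e\|^2)$ along each edge $e=\{l,l'\}$. By (4.2),
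$$q^T\Gamma_\rho q=\sum_{\{l,l'\}\in G}|\gamma_{ll'}|(q_l-q_{l'})^2+\sum_lm_lq_l^2\to0 .$$
Since $\Gamma_\pi-\Gamma_\rho$ is bounded by Theorem 3.4, also $q^T\Gamma_\pi q\to0$. ∎

The vector $\bar m$ is the resistance curvature of Devriendt and Lambiotte [5].

## 5. Applications to specific graphs

The running example of [12] is $f=\sin$. After scaling it so that $\mathbb E f'^2=1$, we have
$$\nu=\kappa=\tanh1\approx0.762,\qquad \lambda=1/\cosh1\approx0.648,\qquad \chi\approx0.449 .$$

### 5.1. Chain graph

For a model on a path, $|\gamma_{ij}|=|\sigma_{ij}|/(1-\sigma_{ij}^2)$ on each edge, and
$$m_i=1-\sum_{j\sim i}\frac{|\sigma_{ij}|}{1+|\sigma_{ij}|}>0 .$$
So every such model is diagonally dominant. The same is true of the circulant model of [12], with precision proportional to $I+\alpha A$, for every $|\alpha|<1/2$. Here $A$ is the adjacency matrix of the cycle. Theorems 2.2 and 3.3 apply with $Z=1$. For the scaled sine, for instance, $0.648\,\Sigma_\rho\preceq\Sigma_\pi\preceq1.352\,\Sigma_\rho$ at every length and every such $\alpha$.

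A twisted cycle shows that the threshold in walk-summability is exact. Let $d\ge4$ be even, and let $\tilde A$ be $A$ with the sign of the edge $\{1,d\}$ reversed. Take $\Gamma_\rho$ proportional to $I+B$ with $B=-\alpha\tilde A$. The variances are equal by symmetry. The largest eigenvalue of $\tilde A$ is $2\cos(\pi/d)$, with eigenvectors $(\cos(\pi l/d))_l$ and $(\sin(\pi l/d))_l$. As $\alpha\uparrow1/(2\cos(\pi/d))$,
$$\sigma_{ij}\to\cos(\pi(i-j)/d).$$
The limit has rank two, so $\Gamma_\rho$ is unbounded. High entrywise powers of the limit are close to $I$. So for any non-polynomial $f$, the limit of $\Sigma_\pi$ is positive definite and $\Gamma_\pi$ stays bounded.

The entries of $\Gamma_\pi-\Gamma_\rho$ are therefore unbounded on a graph of degree two. Yet $|B|$ has spectral radius below $1/\cos(\pi/d)$, which is arbitrarily close to one. The cycle is bipartite, so $\|B\|<1$ as well. That condition, used in [12], cannot replace walk-summability here.

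### 5.2. Star graph

Apply Corollary 4.3 to a star with $n\ge2$ leaves. The spanning tree is deterministic. We have $\bar m=1/2$ at the leaves, $\bar m=1-n/2$ at the center, and $Z\to n-1$. Every false entry between two leaves tends to $-\chi/4$, about $-0.112$ for the sine, while the true entries diverge. The central entry of $\Gamma_\pi-\Gamma_\rho$ tends to
$$\nu(1-n/2)-\chi(1-n/2)^2 .$$
When $\chi>0$, this shows that the quadratic dependence on $Z$ in Theorem 3.3, and on the degree in Theorem 3.4, cannot be improved.

On a tree whose degrees are all $1$ or $3$, we have $\bar m_i=\pm1/2$. The limiting operator norm is then at least $\chi d/4-\nu/2$. Thus walk-summability and bounded degree control the entries, but not the operator norm.

### 5.3. Grid graph

Take the $n\times n$ periodic grid, with $\Gamma_\rho$ proportional to $I-\alpha A$ and $0<\alpha<1/4$. For even $n$ and odd $f$, changing the signs of alternate variables gives the convention $I+\alpha A$ of [12]. The model is diagonally dominant, so we may take $y=\mathbf 1$.

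Let $n\to\infty$ and then $\alpha\uparrow1/4$. After the first limit,
$$\gamma_{ii}=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{dt_1\,dt_2}{1-2\alpha(\cos t_1+\cos t_2)}\sim\frac1\pi\log\frac1{1-4\alpha}.$$
Hence $v\to0$ and $m_i=(1-4\alpha)\gamma_{ii}\to0$. Neighbors have correlation $(1-v)/(4\alpha)\to1$, so the correlation of any two fixed sites also tends to one. The products $\langle\beta_e,\beta_{e'}\rangle$ are Fourier integrals with uniformly bounded integrands, and they converge to the transfer currents of $\mathbb Z^2$. For fixed $i$ and $j$, Theorem 4.2 gives
$$(\Gamma_\pi-\Gamma_\rho)_{ij}\longrightarrow\frac\nu2\operatorname{Cov}(D_i,D_j),$$
where $D$ is the degree field of the uniform spanning tree of $\mathbb Z^2$.

The standard resistances of the square lattice give limits of about $0.331\,\nu$ for $i=j$, and $-0.057\,\nu$ for opposite corners of a unit square. The false partial correlation between such corners is asymptotically about $0.057\,\nu v$. The rate $\nu v$ in Corollary 3.5 is therefore attained.

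## 6. Conclusion

For a common odd transformation of standardized variables with $\mathbb E f''^2<\infty$, weak dependence is not needed for the precision matrix to retain its structure. After scaling, the change is bounded in norm for diagonally dominant models, and entrywise for walk-summable models of bounded degree. As the conditional variances shrink, this bounded change becomes negligible in the partial correlations. In attractive models with highly correlated neighbors, it is described by a random spanning tree.

Three questions remain open. The best constant in Theorem 3.3 is known only to lie between $1/2$ and $54$. The tree formula is proved only for attractive models, and a version with signs would be natural. Finally, the uniform bound fails when $\nu=\infty$, and our results do not describe the precision matrix for such rough transformations.

## Appendix A. Graph recovery from samples

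We show that a Gaussian best-subset method, of the kind studied in [6, 11], succeeds on the raw non-Gaussian data. For $i\notin S$ and $|S|\le\Delta$, let $\hat p_i(S)$ be the reciprocal of the mean squared residual in the least squares regression of $Y_i$ on $Y_S$. Estimate the neighborhood of $i$ by the intersection of all $S$ with
$$\hat p_i(S)\ge(1-r^2/2)\max_{S'}\hat p_i(S').$$

**Proposition A.1.** Let $X$ have unit variances and be walk-summable, with maximum degree at most $\Delta\ge1$ and $|r_{ij}|\ge r$ on every edge, where $0<r\le1$. Let $f$ be odd and $M$-Lipschitz, with $\mathbb E f'^2=1$ and $\lambda>0$. Suppose that $\nu(1+2\Delta)^2v\le r^2/20$. There is an absolute constant $C$ such that, from
$$n\ge C\,(M^2/\lambda)^2\,\Delta^3\,r^{-4}\log d$$
independent samples of $Y$, the method returns $G$ with probability at least $1-1/d$.

*Proof.* Let $p_i(S)$ and $p_i^\pi(S)$ be the population values for $X$ and $Y$. If $S$ contains every neighbor of $i$, then $p_i(S)=\gamma_{ii}$. If $S$ omits a neighbor $j$, then $p_i(S)\le\gamma_{ii}(1-r_{ij}^2)\le\gamma_{ii}(1-r^2)$.

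Put $J=S\cup\{i\}$. Schur complements preserve diagonal dominance [2], so $X_J$ is walk-summable. Theorem 3.4, applied to $X_J$, gives $|p^\pi_i(S)-p_i(S)|\le\gamma_{ii}r^2/20$.

Let $\Sigma_J$ be the covariance of $X_J$. By (3.6), $\Sigma_J^{-1}=\sum_bbb^T$, where each $b$ has at most two nonzero entries. Up to sign, $b^TX_J=\alpha X_l-\beta sX_{l'}$ with $\alpha\ge\beta\ge0$ and $s=\pm1$. Then
$$|b^TY_J|\le M(\alpha-\beta)|X_l|+M\beta|X_l-sX_{l'}|,\qquad b^T\Sigma_Jb=(\alpha-\beta)^2+\alpha\beta\operatorname{Var}(X_l-sX_{l'}).$$
So $b^TY_J$ has sub-Gaussian norm at most $CM(b^T\Sigma_Jb)^{1/2}$.

Any vector $c$ equals $\sum_b(b^T\Sigma_Jc)\,b$. We also have $\sum_b(b^T\Sigma_Jc)^2=c^T\Sigma_Jc$ and $\sum_bb^T\Sigma_Jb=|J|$. By the Cauchy–Schwarz inequality and $\Sigma_\pi\succeq\lambda\Sigma_\rho$, the sub-Gaussian norm of $c^TY_J$ is at most $K=CM\sqrt{|J|/\lambda}$ times its standard deviation.

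For such centered vectors, [10, Theorem 4.6.1] bounds the relative spectral error of the sample second moment matrix by $K^2\max(t,t^2)$, where $t=C(\sqrt{|J|}+a)/\sqrt n$, with probability at least $1-2e^{-a^2}$. Take a union bound over the at most $d^{\Delta+1}$ sets $J$. For the stated $n$, all these errors are at most $r^2/20$ with probability at least $1-1/d$.

On that event, $|\hat p_i(S)-p_i(S)|\le\gamma_{ii}r^2/8$ for all $i$ and $S$. The threshold then lies between $(1-5r^2/8)\gamma_{ii}$ and $(1-3r^2/8)\gamma_{ii}$. So a set passes exactly when it contains all neighbors of $i$. ∎
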